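\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[a4paper,margin=3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ipq}{\bI_{p,q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
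\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{A law of inertia for random graphs:\\ the dimension needed to imitate heterophily}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalised random dot product graph models heterophilic connectivity through an indefinite inner product, with $p$ positive and $q$ negative dimensions. The usual argument that the negative dimensions are needed rests on negative eigenvalues. It does not apply to latent distance or logistic dot product models, whose link functions create negative eigenvalues by themselves. This paper determines how far the need extends. Suppose the latent distribution has full-dimensional support and the average degree is of order $\Delta\to\infty$. We show that no model with fewer than $q$ negative dimensions, whatever its monotone link, node effects and latent positions, can reproduce the graph in dimension below $c\Delta/\log\Delta$: a single test rejects them all. In dimension $C\Delta/\log\Delta$, a Euclidean model reproduces the graph with vanishing error in total variation. For stochastic block models there is a dichotomy: the dimension needed is either at most the number of communities or of order $\Delta/\log\Delta$. The number $q$ therefore has a meaning that does not depend on the link, and we give a consistent estimate of it which is also a finite-sample lower confidence bound. The main tool is a uniform law of large numbers, in entrywise $\ell_1$ norm, over incoherent low-rank matrices, valid at the optimal order of sampling density.
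\end{abstract}

\section{Introduction}
Most geometric models of networks assume that nodes which are close, in some latent space, are likely to connect. Many networks appear to behave otherwise: clients connect to servers, and heroes have villains for enemies. Whether such heterophilic graphs require a different geometry, or only more dimensions and a better link function, is a basic question for anyone choosing an embedding.

\citet{rubin2022} make the case for a different geometry. In their generalised random dot product graph (GRDPG), nodes with latent positions $x,y\in\R^{p+q}$ connect with probability $x^\top\Ipq y$, where $\Ipq$ is diagonal with $p$ entries $1$ and $q$ entries $-1$. They prove that spectral embedding estimates these positions, and find large negative eigenvalues in half of a collection of real graphs. Such eigenvalues, they point out, rule out every positive-definite kernel.

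However, the Euclidean models in common use need not have positive-definite kernels. They pass a distance or an inner product through a nonlinear link, as in the model of \citet{hoff2002}, and this can produce negative eigenvalues. Two block matrices from \citet{rubin2022} illustrate the difficulty:
\begin{equation}\label{eq:examples}
\bB^{(0)}=\begin{pmatrix}0.9&0&0.8\\0&0.6&0.5\\0.8&0.5&0.9\end{pmatrix},\qquad
\bB^{(1)}=\begin{pmatrix}0.02&0.03\\0.03&0.01\end{pmatrix}.
\end{equation}
Each has one negative eigenvalue. Yet $\bB^{(0)}$ becomes positive-definite if its entries $0.9$ are raised to $10$, so it is a matrix of ordinary inner products in $\R^3$, capped at $0.9$. No such device works for $\bB^{(1)}$ if each community is to be one point. But a Euclidean model need not treat a community as one point. It may scatter the members over many dimensions, and it only has to produce a graph which could pass for the real one.

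We show that this can be done, and find the order of the dimension it takes. If the average degree is of order $\Delta$, the critical dimension is $\Delta/\log\Delta$ (Theorems~\ref{thm:main} and~\ref{thm:sbm}). Above it, every GRDPG whose kernel is bounded away from zero and one can be imitated by a Euclidean model. Below it, if the latent distribution has full-dimensional support, not one of the $q$ negative dimensions can be dispensed with. Sylvester's law of inertia says that $q$ survives a linear change of coordinates; here it survives any change of positions and of monotone link. The results cover all degrees, from arbitrarily slow growth to dense graphs.

The closest precursor is \citet{hoff2008}, who compares latent models through the orderings of node pairs which they can realise. Using kissing numbers, he shows that a distance model of fixed dimension cannot realise all the orderings of his eigenmodel. He also suggests, informally, that a distance model for a heterophilic block structure needs dimension of the order of the community sizes. For dense graphs with edge probabilities in $(0,1)$, we find that the suggestion is right up to one logarithmic factor, and that this factor is present. Other work concerns the exact representation of a given graph. For example, the balanced complete bipartite graph on $n$ nodes has dot product dimension $n/2$ \citep{fiduccia1998}, whereas indefinite factorisations need dimension only of the order of the maximum degree \citep{chanpuriya2020,chanpuriya2021}; see also \citet{bhattacharjee2019}. Lower bounds of that kind rely on every pair being represented correctly, while a statistical imitation may be wrong about many pairs, provided the noise hides them. \citet{seshadhri2020} prove a lower bound for random graphs, but it concerns triangles and particular links. Finally, the dimension at which a geometric graph becomes indistinguishable from an Erd\H{o}s--R\'enyi graph has been studied for prescribed latent distributions \citep{bubeck2016,liu2021}. In our problem, both the positions and the link are chosen by the imitator.

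Section~\ref{sec:model} describes the data and the competing models. Section~\ref{sec:asymptotics} gives the critical dimension and a link-free estimate of $q$. Section~\ref{sec:sbm} treats stochastic block models, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the Appendix.

\section{The data, competing models, and index}\label{sec:model}
We observe an undirected graph on the nodes $[n]=\{1,\dots,n\}$, with symmetric adjacency matrix $\bA$ having zero diagonal.

\begin{definition}[Data-generating model]\label{def:truth}
Let $F$ be a distribution on $\R^{p+q}$ with compact support $\mathcal X$. Let $[t_0,t_1]$ contain $x^\top\Ipq y$ for all $x,y\in\mathcal X$, and let $h:[t_0,t_1]\to(0,1)$ be continuous and strictly increasing. Given a sparsity factor $\rho_n\in(0,1]$, draw $X_1,\dots,X_n$ independently from $F$ and, conditionally,
\[
\bA_{ij}\overset{ind}{\sim}\text{Bernoulli}\{\rho_n h(X_i^\top\Ipq X_j)\},\qquad i<j.
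\]
The law of $\bA$ is denoted $\PP_n$. We call $F$ \emph{full} if $\mathcal X$ has an interior point $x_0$ with $x_0^\top\Ipq x_0>0$.
\end{definition}

Throughout, $F$ and $h$ are fixed and $\Delta=n\rho_n\to\infty$. The choice $h(t)=t$ gives the GRDPG, for which $F$ is full as soon as $\mathcal X$ has an interior point. A probit link gives the eigenmodel of \citet{hoff2008}.

A \emph{contrast} is a vector whose entries sum to zero. The \emph{index} of a symmetric matrix $\bM$, written $\ind(\bM)$, is the largest dimension of a space of contrasts on which $a^\top\bM a$ is negative-definite. It is at most the number of negative eigenvalues of $\bM$. If the columns of $\bW$ are probability vectors, then $\bW$ maps contrasts to contrasts, and so
\begin{equation}\label{eq:index}
\ind(\bW^\top\bM\bW)\le\ind(\bM).
\end{equation}

\begin{definition}[Competing models]\label{def:competitor}
A \emph{link} is any non-decreasing function $g:\R\to[0,1]$. For a symmetric \emph{score matrix} $\bM\in\R^{n\times n}$, let $\QQ_{\bM,g}$ be the law under which $\bA_{ij}\overset{ind}{\sim}\text{Bernoulli}\{g(\bM_{ij})\}$ for $i<j$. The class $\cM_n(d,q')$ consists of all mixtures of laws $\QQ_{\bM,g}$ with $\rank(\bM)\le d$ and $\ind(\bM)\le q'$.
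\end{definition}

A competitor's link may be discontinuous and may change with $n$. Its positions may be unbounded and dependent, and its edge probabilities need not be of order $\rho_n$.

\subsection{Special cases}
The following models have positions $Y_i$ in a $k$-dimensional space, arbitrary node effects $\alpha_i\in\R$ where shown, and any link.
\begin{center}
\begin{tabular}{llcc}\toprule
Model & Score $\bM_{ij}$ & Rank at most & Index at most\\\midrule
dot product, or spherical distance & $\alpha_i+\alpha_j+Y_i^\top Y_j$ & $k+2$ & $0$\\
Euclidean distance & $-\|Y_i-Y_j\|^2$ & $k+2$ & $0$\\
hyperbolic distance & $-\cosh\mathrm{dist}(Y_i,Y_j)$ & $k+1$ & $1$\\
indefinite, $p'+q'=k$ & $\alpha_i+\alpha_j+Y_i^\top\bI_{p',q'}Y_j$ & $k+2$ & $q'$\\\bottomrule
\end{tabular}
\end{center}

\subsection{The ordinal index}
For symmetric $\bB\in[0,1]^{K\times K}$, define the \emph{ordinal index}
\[
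q_*(\bB)=\min\{\ind(\bM):\ \bM\in\R^{K\times K}\text{ symmetric},\ \bB_{kl}=g(\bM_{kl})\text{ for some link }g\text{ and all }k,l\}.
\]
Such a link exists if and only if $\bM_{kl}<\bM_{k'l'}$ whenever $\bB_{kl}<\bB_{k'l'}$; for sufficiency take $g(t)=\max\{\bB_{kl}:\bM_{kl}\le t\}$, with $\max\emptyset=0$. Thus $q_*(\bB)$ depends only on the ordering of the entries of $\bB$.

\section{Asymptotics}\label{sec:asymptotics}
\subsection{The critical dimension}
We say that $\PP_n$ is \emph{separated} from a class $\cM_n$ if there are events $E_n$ with $\PP_n(E_n)\to1$ and $\sup_{\QQ\in\cM_n}\QQ(E_n)\to0$.

\begin{theorem}[Law of inertia]\label{thm:main}
There are constants $c,C>0$, depending only on $F$, $h$ and $(p,q)$, such that the following hold.
\begin{enumerate}
\item[(a)] If $F$ is full and $q\ge1$, then $\PP_n$ is separated from $\cM_n(c\Delta/\log\Delta,\,q-1)$.
\item[(b)] For any $F$, there are laws $\QQ_n\in\cM_n(C\Delta/\log\Delta,\,0)$ whose total variation distance from $\PP_n$ tends to zero. Under $\QQ_n$, the latent positions are i.i.d.\ on a sphere in a Euclidean space of dimension at most $C\Delta/\log\Delta$, and the score is their ordinary inner product.
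\end{enumerate}
\end{theorem}

Removing one negative dimension therefore costs as much, up to a constant, as removing them all.

\subsection{Estimating the number of negative dimensions}\label{sec:estimate}
The test behind part (a) compares weighted edge densities, with weights obtained from low-rank matrices. The \emph{leverages} of a subspace of $\R^n$ are the diagonal entries of the orthogonal projection onto it. Let $\cL_r$ be the set of $n\times n$ matrices whose column and row spaces have all leverages at most $r/n$. In the language of matrix completion, rank times coherence is at most $r$. Write $x_+=\max(x,0)$.

\begin{theorem}[Uniform law for incoherent matrices]\label{thm:uniform}
There is a universal constant $C_1\ge1$ with the following property. Let $\rho,\epsilon\in(0,1]$ and $r\ge2$ satisfy
\begin{equation}\label{eq:condition}
n\rho\ge C_1\epsilon^{-2}\,r\log r .
\end{equation}
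Let $\bP\in[0,\rho]^{n\times n}$ be symmetric and $\bA_{ij}\overset{ind}{\sim}\textnormal{Bernoulli}(\bP_{ij})$ for $i<j$. Then, with probability at least $1-r/n$,
\[
\Bigl|\sum_{i,j}(\bA_{ij}-\bP_{ij})(\bL_{ij})_+\Bigr|\le\frac{\epsilon\rho}{2}\sum_{i,j}|\bL_{ij}|\qquad\text{for all }\bL\in\cL_r .
\]
\end{theorem}

Condition \eqref{eq:condition} forces $r/n\to0$ as $n\to\infty$, and contains no factor $\log n$. For constant $\bP$, the theorem implies that of the order of $nr\log r$ random entries preserve the $\ell_1$ norm of every matrix in $\cL_r$. It is an analogue of the sampling theorems of \citet{bourgain1989} and \citet{talagrand1990} for a fixed subspace of $L_1$, with the difference that the row and column spaces may here be chosen after seeing the sample. Uniform results for the Frobenius norm appear in \citet{meka2009} and \citet{zilber2021}.

Now fix an integer $d\ge1$ and $\rho,\epsilon,\gamma\in(0,1]$, put $r=2(d+1)/\gamma$, and let $\cS$ be the family of node sets of size at least $\gamma n$. For $S,T\in\cS$, call a non-zero $\bL\in\cL_r$ \emph{admissible} if it vanishes outside $S\times T$ and $\sum_{i,j}\bL_{ij}\ge0$. The indicator of $S\times T$ is an example. Let $\underline a(S,T)$ and $\overline a(S,T)$ be the infimum and supremum, over admissible $\bL$, of the weighted density
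\[
a(\bA,\bL)=\frac{\sum_{i,j}\bA_{ij}(\bL_{ij})_+}{\sum_{i,j}(\bL_{ij})_+}.
\]

\begin{definition}[Link-free estimate of $q$]\label{def:qhat}
Write $(S,T)\prec(S',T')$ if $\overline a(S,T)+2\epsilon\rho<\min\{\underline a(S',T'),\rho\}$. A symmetric matrix $\bar\bM$ indexed by $\cS$ \emph{agrees with the graph} if $\bar\bM_{ST}<\bar\bM_{S'T'}$ whenever $(S,T)\prec(S',T')$. Let $\hat q$ be the smallest index of such a matrix.
\end{definition}

The matrix $\underline a$ agrees with the graph, so $\hat q$ is well defined. \citet{rubin2022} characterise the GRDPG by the property that averaging latent positions averages edge probabilities. A nonlinear link destroys this property. The next result recovers enough of it, for every link, by choosing the averaging weights with care.

\begin{theorem}[Averaging under an arbitrary link]\label{thm:average}
Assume \eqref{eq:condition}, and let $\bM\in\R^{n\times n}$ be symmetric of rank at most $d$. There are probability vectors $w_S$, $S\in\cS$, with $w_S$ supported on $S$, such that for every link $g$ the matrix $\bar\bM_{ST}=w_S^\top\bM w_T$ agrees with the graph with $\QQ_{\bM,g}$-probability at least $1-r/n$. Consequently, for every $q'$,
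\[
\sup_{\QQ\in\cM_n(d,q')}\QQ(\hat q>q')\le r/n .
\]
\end{theorem}

\begin{corollary}[Consistency]\label{cor:consistent}
Let $F$ be full. Take $\rho=\rho_n$ and $d\ge p+q$, and let $\gamma,\epsilon\to0$ slowly enough that \eqref{eq:condition} holds. Then $\PP_n(\hat q=q)\to1$.
\end{corollary}

Any $d\to\infty$ with $d=o(\Delta/\log\Delta)$ may be used, so the estimate needs no knowledge of $h$, $F$ or the latent dimension. It does use the sparsity factor.

\begin{remark}[Proof overview]
The weights $w_S$ put the positions in $S$ in approximate radial isotropic position \citep{barthe1998,forster2002}. The matrix with entries $w_{S,i}w_{T,j}(\bM_{ij}-\bar\bM_{ST})$ is then incoherent and sums to zero. Edge probabilities are at least $g(\bar\bM_{ST})$ where it is positive and at most $g(\bar\bM_{ST})$ where it is negative. By Theorem~\ref{thm:uniform}, $g(\bar\bM_{ST})$ is trapped between two observable densities. A competitor must therefore reproduce the ordering of the true kernel on any fixed finite set of points, and the Borsuk--Ulam theorem shows that this takes $q$ negative dimensions. Most of the work lies in Theorem~\ref{thm:uniform}, which is proved by chaining. For Theorem~\ref{thm:main}(b), each negative coordinate is tensored with a random vertex of a regular simplex with $m$ vertices. This reverses its sign for all but a fraction $1/m$ of the pairs, and a second moment argument shows that those pairs cannot be detected.
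\end{remark}

\subsection{Discussion}
Theorem~\ref{thm:main} concerns whether a model can be refuted, which is different from whether it predicts well. The construction in part (b), stopped at dimension $k$, already approximates the kernel with mean absolute error $O(\rho_n/k)$. Part (a) says that an error can nevertheless be detected until $k$ is of order $\Delta/\log\Delta$, however it is arranged.

Hyperbolic distance models have the same critical dimension, even when $q=1$. If $F$ is full and $q\ge1$, Lemma~\ref{lem:power}, applied to two opposite points from the proof of Lemma~\ref{lem:borsuk}, gives sets with $(S,S)\prec(S,T)$ and $(T,T)\prec(S,T)$, with probability tending to one. In the hyperboloid model the score is $-Y_i^\top\bI_{1,k}Y_j$, and averages of the $Y_i$ lie in the forward cone. The reverse Cauchy--Schwarz inequality gives $\bar\bM_{ST}\le\max(\bar\bM_{SS},\bar\bM_{TT})$, so by Theorem~\ref{thm:average} such sets exist with probability at most $r/n$. In the other direction, on a sphere in Euclidean or hyperbolic space, distance is a decreasing function of the inner product of directions, so part (b) applies to both.

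Theorem~\ref{thm:uniform} also has a combinatorial consequence. \citet{alon2020} show that orthogonal representations of the random graph $G(n,1/2)$ need dimension of order $n/\log n$. The same holds if non-adjacent nodes are only required to receive non-zero vectors $Y_i\in\R^k$ with \emph{non-positive} inner product. Indeed, with weights from Lemma~\ref{lem:forster}, the matrix $\bL_{ij}=w_iw_jY_i^\top Y_j$ lies in $\cL_{2k}$, is non-zero, and has non-negative sum. Its positive part vanishes on the edges of the complementary graph. This contradicts Theorem~\ref{thm:uniform}, with $\rho=\epsilon=1/2$, if $k\le cn/\log n$. A cover by $O(n/\log n)$ cliques gives such a representation, so the factor $\log r$ in \eqref{eq:condition} cannot be removed.

\section{Implications for stochastic block models}\label{sec:sbm}
\subsection{A dichotomy}
Let the nodes be assigned independently to $K$ communities, with fixed positive probabilities, and let the block matrix be $\rho_n\bB$, with $\bB\in(0,1)^{K\times K}$ symmetric. This is Definition~\ref{def:truth} with $h(t)=t$ and a finitely supported $F$, which is not full. The ordinal index takes the place of $q$.

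\begin{theorem}[Dichotomy for block models]\label{thm:sbm}
If $q'\ge q_*(\bB)$, then $\PP_n\in\cM_n(K,q')$ for all $n$. If $q'<q_*(\bB)$, there are $c,C>0$ such that $\PP_n$ is separated from $\cM_n(c\Delta/\log\Delta,q')$, while its total variation distance from $\cM_n(C\Delta/\log\Delta,q')$ tends to zero.
\end{theorem}

Until the critical dimension is reached, then, scattering the members of a community does not reduce the number of negative dimensions required.

For $K=2$, we have $q_*(\bB)=1$ if $\bB_{12}>\max(\bB_{11},\bB_{22})$, since then $\bM_{11}+\bM_{22}-2\bM_{12}<0$ for any score with the same ordering. Otherwise a largest entry lies on the diagonal and its score can be raised at will, so $q_*(\bB)=0$. Heterophilic and core-periphery structure can both produce a negative eigenvalue, but only the first requires a negative dimension. In \eqref{eq:examples}, $q_*(\bB^{(0)})=0$ and $q_*(\bB^{(1)})=1$.

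\subsection{A spectral test}
We do not know how to compute $\hat q$ efficiently. Over a smaller range of dimensions, a spectral norm can be used instead. Write $\bP_{S,T}$ for a submatrix and $\|\cdot\|$ for the spectral norm.

\begin{proposition}\label{prop:spectral}
Let $\bM$ and $\bar\bM$ be as in Theorem~\ref{thm:average}, without assuming \eqref{eq:condition}, and let $\bP_{ij}=g(\bM_{ij})$. For all $S,T\in\cS$ and $b\in\R$,
\[
|g(\bar\bM_{ST})-b|\le\frac{6(d+1)}{\sqrt{|S||T|}}\,\|\bP_{S,T}-b\one\one^\top\| .
\]
\end{proposition}

Restrict attention to competitors whose edge probabilities are at most $\rho_n$, with $\Delta\ge\log n$. Then $\|\bA-\bP\|\le C\sqrt\Delta$ with probability at least $1-1/n$ \citep[Theorem 5.2]{lei2015}. Replacing the norm above by $\|\bA_{S,T}-b\one\one^\top\|+C\sqrt\Delta$ gives confidence intervals for $g(\bar\bM_{ST})$ which hold for all $S,T,b$ at once. The sets may therefore be chosen by spectral clustering, and $b$ taken to be the mean entry of $\bA_{S,T}$. By \eqref{eq:index}, index zero can be rejected when the interval for $(S,T)$ lies above those for $(S,S)$ and $(T,T)$.

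Under a block model whose communities are recovered exactly, as they are at polylogarithmic degree \citep{rubin2022}, these intervals have width $O(\rho_n d/\sqrt\Delta)$. If $\bB_{kl}>\max(\bB_{kk},\bB_{ll})$ for some $k,l$, the test has power tending to one for $d\le c\sqrt\Delta$.

\section{Conclusion}\label{sec:conclusion}
A negative eigenvalue may be produced by the link function, but the negative dimensions of a full latent distribution cannot be explained in that way. They are present in every monotone model of the graph up to dimension of order $\Delta/\log\Delta$, and at that order they can all be removed. We have not identified the constant in this threshold. Nor do we know whether competitors of dimension between $\sqrt\Delta$ and $\Delta/\log\Delta$ can be rejected in polynomial time.

\appendix
\section{Proof of Theorem~\ref{thm:uniform}}
\subsection{Preliminaries}
In this section $C$ denotes a universal constant which may change between lines. Write $|\bL|_s=(n^{-2}\sum_{i,j}|\bL_{ij}|^s)^{1/s}$, and regard matrices as functions on $[n]^2$. If $\bPi_1,\bPi_2$ project onto the column and row spaces of $\bL$, then
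\begin{equation}\label{eq:reproduce}
\bL=\sum_{k,l}\bL_{kl}(\bPi_1e_k)(\bPi_2e_l)^\top .
\end{equation}
For $\bL\in\cL_r$, the projections have entries at most $r/n$ in modulus and columns of norm at most $(r/n)^{1/2}$. Hence, with $\|\cdot\|_*$ the nuclear norm,
\begin{equation}\label{eq:basic}
\max_{i,j}|\bL_{ij}|\le r^2|\bL|_1,\qquad \sum_i|\bL_{ii}|\le\|\bL\|_*\le\frac rn\sum_{i,j}|\bL_{ij}| .
\end{equation}

\subsection{A covering lemma}
We encode matrices by rounded random projections, a standard way of compressing inner products; see \citet{alon2017}. The difficulty is that the difference of two incoherent matrices need not be incoherent. We get around it by splitting the difference into three terms and giving each node its own code length.

\begin{lemma}\label{lem:cover}
Let $\lambda$ be a measure on $[n]^2$ of mass at most one, $\ell\ge2$ an integer, $\bL'\in\cL_r$, $s,t>0$, and $\nu=nrs^2/t^2$. The set $\{\bL\in\cL_r:|\bL-\bL'|_2\le s\}$ can be partitioned into at most
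\[
2\exp[C\nu\{\ell+\log(1+n/\nu)\}]
\]
parts of diameter at most $t$ in $L_\ell(\lambda)$.
\end{lemma}

\begin{proof}
\emph{Factorisation.} Fix $\bL$ in the set and put $\bD=\bL-\bL'$. Let $\bU,\bV$ have orthogonal columns of norm $\sqrt n$ spanning the column and row spaces of $\bL$, and define $\bU',\bV'$ likewise for $\bL'$. All four have rows of norm at most $\sqrt r$. With $\bPi_1=\bU'\bU'^\top/n$ and $\bPi_2=\bV'\bV'^\top/n$, write
\[
\bD=\bPi_1\bD+(\bI-\bPi_1)\bD\bPi_2+(\bI-\bPi_1)\bD(\bI-\bPi_2)=:\bD^{(1)}+\bD^{(2)}+\bD^{(3)} .
\]
Let $a_i,a_i',b_j,b_j'$ be the rows of
\[
(\bI-\bPi_1)\bD\bV'/n,\quad(\bI-\bPi_1)\bD\bV/n,\quad\bD^\top\bU'/n,\quad(\bI-\bPi_2)\bD^\top\bU/n,
\]
respectively. Each of these matrices has squared Frobenius norm at most $ns^2$. Let $u_i',v_j',u_i,v_j$ be the rows of $\bU'$, $\bV'$, $(\bI-\bPi_1)\bU$ and $(\bI-\bPi_2)\bV$. They have norm at most $2\sqrt r$, because, for example, $\|e_i^\top\bPi_1\bU\|\le(r/n)^{1/2}\sqrt n$.

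The matrix $(\bI-\bPi_1)\bD=(\bI-\bPi_1)\bL$ has its rows in the row space of $\bL$, and $\bD(\bI-\bPi_2)=\bL(\bI-\bPi_2)$ has its columns in the column space of $\bL$. Therefore
\begin{equation}\label{eq:factor}
\bD^{(1)}_{ij}=\langle u_i',b_j\rangle,\qquad\bD^{(2)}_{ij}=\langle a_i,v_j'\rangle,\qquad\bD^{(3)}_{ij}=\langle a_i',v_j\rangle=\langle u_i,b_j'\rangle .
\end{equation}
Pad all these vectors with zeros so that they lie in $\R^n$.

\emph{Sketches.} For $l\ge1$, let $G_l$ be standard Gaussian in $\R^n$ and $\xi_l,\xi_l'$ uniform on $[0,1]$, all independent. For $x,y$ in the unit ball, define the row and column sketches $R_l(x)=\lfloor\langle G_l,x\rangle+\xi_l\rfloor$ and $R'_l(y)=\lfloor\langle G_l,y\rangle+\xi'_l\rfloor$. These integers have expected modulus at most $2$. Their product has mean $\langle x,y\rangle$ and bounded sub-exponential norm. By Bernstein's inequality, there is a universal $C_0\ge1$ such that, for each integer $m\ge1$, the average of the first $\ell m^2$ products is within $C_0/m$ of $\langle x,y\rangle$ in the $L_\ell$ norm of the underlying probability space.

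Put $\delta=t/(96C_0)$ and define the budgets
\[
m_i=\lfloor2\sqrt r\max(\|a_i\|,\|a_i'\|)/\delta\rfloor,\qquad m_j'=\lfloor2\sqrt r\max(\|b_j\|,\|b_j'\|)/\delta\rfloor .
\]
Then $\sum_im_i^2+\sum_jm_j'^2\le\nu':=16nrs^2/\delta^2$, a constant multiple of $\nu$. Scale the vectors into the unit ball as follows: multiply $a_i,a_i'$ by $2\sqrt r/\{(m_i+1)\delta\}$, multiply $b_j,b_j'$ by $2\sqrt r/\{(m_j'+1)\delta\}$, and divide $u_i,u_i',v_j,v_j'$ by $2\sqrt r$. The \emph{code} of $\bL$ consists of the budgets, the first $\ell m_i^2$ row sketches of the scaled $a_i,a_i',u_i$ for each $i$, and the first $\ell m_j'^2$ column sketches of the scaled $b_j,b_j',v_j$ for each $j$. The sketches of $u_i',v_j'$ do not depend on $\bL$ and need not be recorded.

\emph{Decoding.} Each inner product in \eqref{eq:factor} contains one vector of type $a$ or $b$; let $m$ be its budget. If $m=0$, estimate the product by zero, with error at most $\delta$. Otherwise use $(m+1)\delta$ times the average of $\ell m^2$ products of sketches, with $L_\ell$ error at most $2C_0\delta$. For $\bD^{(3)}_{ij}$ use the first expression if $m_i\le m_j'$ and the second otherwise, so that the sketches required are in the code. Summing the three estimates gives a matrix $\hat\bD$ with $\Ex\|\hat\bD-\bD\|_{L_\ell(\lambda)}\le6C_0\delta=t/16$.

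\emph{Counting.} A code contains at most $T=3\ell\nu'$ sketches. Call $\bL$ good if their moduli sum to at most $8T$ and $\|\hat\bD-\bD\|_{L_\ell(\lambda)}\le t/4$. By Markov's inequality, each $\bL$ is good with probability at least $1/2$. The budgets are $2n$ non-negative integers with sum at most $\nu'$, so they take at most $\{e(1+2n/\nu')\}^{\nu'}$ values. Given the budgets, the sketches of a good matrix take at most $e^{8T}(\sum_{z\in\mathbb Z}e^{-|z|})^T\le e^{9T}$ values.

Take any finite subset of the set in the lemma whose pairwise distances exceed $t/2$. For some realisation of $(G_l,\xi_l,\xi_l')_{l\ge1}$, at least half of its members are good, and these have distinct codes. The subset therefore has at most $2e^{9T}\{e(1+2n/\nu')\}^{\nu'}$ members. The balls of radius $t/2$ around a maximal such subset give the partition.
\end{proof}

\subsection{Chaining}
Treating all scales alike would lose further factors of $\log r$. To avoid this, we first group the matrices according to how their $\ell_1$ mass is spread over the scales.

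\begin{lemma}\label{lem:chain}
Let $2\le r\le n$, $E\subseteq[n]^2$ and $N\ge\max(|E|,1)$. Let $\lambda$ give mass $1/(2n^2)$ to every element of $[n]^2$ and a further $1/(2N)$ to every element of $E$. For independent uniform signs $\sigma_e$,
\[
\Ex\sup\Bigl\{\Bigl|\sum_{e\in E}\sigma_e(\bL_e)_+\Bigr|:\ \bL\in\cL_r,\ \|\bL\|_{L_1(\lambda)}\le1\Bigr\}\le C\sqrt{Nnr\log r}.
\]
\end{lemma}

\begin{proof}
Let $J=\lceil\log_2(4r^2)\rceil$ and $\ell=2J$. By \eqref{eq:basic}, the matrices concerned have entries at most $2r^2\le2^{J-1}$ in modulus. For $0\le k\le J$, let $\mu_k$ be the smallest positive multiple of $1/J$ such that
\begin{equation}\label{eq:profile}
\int\min(\bL^2,4^k)\,d\lambda\le2^k\mu_k ,
\end{equation}
where $\bL^2$ is the entrywise square. For $k<0$ put $\mu_k=2^k$, so that \eqref{eq:profile} still holds. Since $\sum_{k\in\mathbb Z}2^{-k}\min(x^2,4^k)\le4|x|$, we have $\sum_{k=0}^J\mu_k\le6$ and $\sum_{k\le J}\mu_k\le7$. In particular the \emph{profile} $(\mu_k)$ takes at most $2^{6J}$ values.

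Suppose two matrices have the same profile and their difference satisfies $\|\bD\|_{L_\ell(\lambda)}\le2^k$, with $k\le J$. Splitting according to whether $|\bD_{ij}|\le2^{k+1}$,
\begin{equation}\label{eq:ltwo}
\int\bD^2\,d\lambda\le\int\min(\bD^2,4^{k+1})\,d\lambda+4^{k+1}2^{-\ell}\le16\cdot2^k\mu_k+4\cdot2^k\mu_k=20\cdot2^k\mu_k .
\end{equation}
Here we used $\min\{(x-y)^2,4^{k+1}\}\le8\min(x^2,4^k)+8\min(y^2,4^k)$ and $2^{k-\ell}\le\mu_k$. It follows that $|\bD|_2^2\le40\cdot2^k\mu_k$ and $\sum_{e\in E}\bD_e^2\le40N2^k\mu_k$.

Fix a profile. We construct nested partitions of its matrices, at levels $k=J,J-1,\dots$, whose cells at level $k$ have $L_\ell(\lambda)$ diameter at most $2^k$. Level $J$ has one cell. To split a cell at level $k$, apply Lemma~\ref{lem:cover} with $\bL'$ any of its members, $s^2=40\cdot2^k\mu_k$ and $t=2^{k-1}$. Then $\nu=160nr2^{-k}\mu_k$ and $n/\nu\le J2^J$, so there are at most $2\exp(CnrJ2^{-k}\mu_k)$ parts. The number of cells at level $k-1$ is therefore at most $e^{H_k}$, where
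\[
H_k=J-k+1+CnrJ\sum_{j=k}^J2^{-j}\mu_j .
\]

Choose a representative of each cell. As $\lambda$ has full support, the representatives of the cells containing $\bL$ converge to $\bL$, and $\sum_{e\in E}\sigma_e(\bL_e)_+$ is the telescoping sum along them. The increment from level $k$ to $k-1$ is a sum of random signs whose squared coefficients total at most $40N2^k\mu_k$, since $x\mapsto x_+$ is $1$-Lipschitz. By \eqref{eq:profile}, the initial term obeys the same bound with $k=J$. Apply Hoeffding's inequality with a union bound over profiles, levels and cells. For $u\ge0$, outside an event of probability $Ce^{-u}$, every $\bL$ satisfies
\[
\Bigl|\sum_{e\in E}\sigma_e(\bL_e)_+\Bigr|\le C\sqrt N\sum_{k\le J}\{2^k\mu_k(H_k+7J-k+u)\}^{1/2},
\]
where $(\mu_k)$ is its profile. By the arithmetic-geometric mean inequality,
\[
\sum_{k\le J}\Bigl(\mu_k\sum_{j=k}^J2^{k-j}\mu_j\Bigr)^{1/2}\le\frac12\sum_{k\le J}\mu_k+\frac12\sum_{j\le J}\mu_j\sum_{k\le j}2^{k-j}\le\frac{21}2 .
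\]
Also $\sum_{k\le J}\{2^k\mu_k(8J-2k+1+u)\}^{1/2}\le C2^{J/2}\sqrt{J+u}\le Cr\sqrt{J+u}$. The bound is thus at most $C\sqrt N(\sqrt{nrJ}+r\sqrt{J+u})$. Integrating the tail, and using $r\le n$ and $J\le C\log r$, gives the lemma.
\end{proof}

\subsection{Completing the proof}
The last step is a self-bounding argument of the kind used by \citet{rudelson2008}. Put $N_0=\rho n^2$ and
\[
\Phi=\sup\Bigl\{\Bigl|\sum_{i<j}(\bA_{ij}-\bP_{ij})(\bL_{ij})_+\Bigr|:\ \bL\in\cL_r,\ |\bL|_1\le1\Bigr\},
\]
a bounded random variable. Let $E=\{(i,j):i<j,\ \bA_{ij}=1\}$ and $N=\max(|E|,N_0)$, so that $\Ex N\le2N_0$. Since $|x|=x_++(-x)_+$, any $\bL$ in the supremum has $\sum_{e\in E}|\bL_e|\le N_0+2\Phi$. With $\lambda$ as in Lemma~\ref{lem:chain}, this gives $\|\bL\|_{L_1(\lambda)}\le1+\Phi/N$. By symmetrisation, Lemma~\ref{lem:chain} conditionally on $\bA$, and positive homogeneity,
\[
\Ex\Phi\le C\sqrt{nr\log r}\;\Ex\{\sqrt N(1+\Phi/N)\}\le C\Bigl(\frac{r\log r}{n\rho}\Bigr)^{1/2}(N_0+\Ex\Phi).
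\]
If $C_1$ is large enough, \eqref{eq:condition} yields $\Ex\Phi\le\epsilon N_0/12$.

We use the following inequality of \citet{klein2005}: if $Z$ is the supremum of countably many sums $\sum_ef_e(\zeta_e)$, where the $\zeta_e$ are independent, the terms are centred and bounded in modulus by $b$, and each sum has variance at most $v$, then $\mathrm{var}(Z)\le v+2b\,\Ex Z$. It applies to $\Phi$ on including both signs and passing to a countable dense set of matrices. By \eqref{eq:basic} we may take $b=r^2$ and $v=r^2N_0$, so $\mathrm{var}(\Phi)\le2r^2N_0$. By Chebyshev's inequality, for large $C_1$,
\[
\Pr(\Phi>\epsilon N_0/6)\le\frac{288r^2}{\epsilon^2N_0}\le\frac rn .
\]
The class $\cL_r$ is closed under transposition, so $\Phi$ also bounds the sum over $i>j$. By \eqref{eq:basic}, the diagonal contributes at most $(r/n)N_0\le\epsilon N_0/6$. The three contributions total at most $\epsilon N_0/2$, and homogeneity gives the theorem.\qed

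\section{Proofs of the lower bounds}
An admissible $\bL$ has $\sum|\bL_{ij}|\le2\sum(\bL_{ij})_+$. On the event of Theorem~\ref{thm:uniform}, therefore,
\begin{equation}\label{eq:density}
|a(\bA,\bL)-a(\bP,\bL)|\le\epsilon\rho\qquad\text{for all }S,T\in\cS\text{ and all admissible }\bL .
\end{equation}

\subsection{The averaging weights}
The next lemma is a known form of Forster's theorem; the reduction to a subspace appears in \citet{diakonikolas2021}. We include a proof.

\begin{lemma}\label{lem:forster}
If $\bZ\in\R^{s\times k}$ has non-zero rows $z_i$, there is a probability vector $w$ such that the column space of $\diag(w)\bZ$ has all leverages at most $2k/s$.
\end{lemma}

\begin{proof}
Choose a non-zero subspace maximising the ratio of the number of rows it contains to its dimension. This ratio is at least $s/k$. Giving weight zero to the other rows, we may assume that the subspace is $\R^k$. Then the rows span $\R^k$, and a subspace of dimension $j$ contains at most $js/k$ of them. For $\theta\in\R^s$ put
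\[
f(\theta)=\log\det\Bigl(\sum_ie^{\theta_i}z_iz_i^\top\Bigr)-\frac ks\sum_i\theta_i .
\]
Order the rows so that $\theta_1\ge\dots\ge\theta_s$, and select a basis $z_{i_1},\dots,z_{i_k}$ greedily. The rows before $i_j$ span a space of dimension $j-1$, so $i_j-1\le(j-1)s/k$. Thus $\theta_{\lceil x\rceil}\le\theta_{i_j}$ for $(j-1)s/k<x\le js/k$, and integrating gives $(k/s)\sum_i\theta_i\le\sum_j\theta_{i_j}$. By the Cauchy--Binet formula, $f(\theta)\ge\log\{\det(z_{i_1},\dots,z_{i_k})^2\}$.

There are finitely many bases, so $f$ is bounded below. Being smooth, it has points at which its gradient is arbitrarily small. Finally, $\partial f/\partial\theta_i+k/s$ is the $i$th leverage for the weights $w_i\propto e^{\theta_i/2}$.
\end{proof}

Given $\bM$ of rank at most $d$, choose $\bZ\in\R^{n\times(d+1)}$ with last column $\one$ and with column space containing that of $\bM$. Let $w_S$ be given by Lemma~\ref{lem:forster} applied to the rows in $S$, extended by zero. For $\tau\in\R$ define
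\[
\bL(\tau)=\diag(w_S)(\bM-\tau\one\one^\top)\diag(w_T).
\]
Leverages do not increase on passing to a subspace. Hence $\bL(\tau)$ and $w_Sw_T^\top$ have column space leverages at most $2(d+1)/|S|$ and row space leverages at most $2(d+1)/|T|$. In particular they belong to $\cL_r$.

\begin{proof}[Proof of Theorem~\ref{thm:average}]
Let $\bP_{ij}=g(\bM_{ij})$ and $\bP'_{ij}=\min(\bP_{ij},\rho)$. Couple $\bA$ with a graph $\bA'$ having independent edges of probability $\bP'_{ij}$, so that $\bA'\le\bA$, with equality wherever $\bP_{ij}\le\rho$. We work on the event, of probability at least $1-r/n$, that \eqref{eq:density} holds for $\bA'$ and $\bP'$.

Fix $S,T\in\cS$ and let $\tau=\bar\bM_{ST}$, so that the entries of $\bL(\tau)$ sum to zero. Put $\bL^\pm=\pm\bL(\tau)$ if $\bL(\tau)\ne0$, and $\bL^+=\bL^-=w_Sw_T^\top$ otherwise. In either case both matrices are admissible, $\bM_{ij}\ge\tau$ where $\bL^+_{ij}>0$, and $\bM_{ij}\le\tau$ where $\bL^-_{ij}>0$. Therefore
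\begin{equation}\label{eq:upper}
\min\{g(\tau),\rho\}\le a(\bP',\bL^+)\le a(\bA',\bL^+)+\epsilon\rho\le\overline a(S,T)+\epsilon\rho .
\end{equation}
If $g(\tau)\le\rho$, then $\bA'=\bA$ where $\bL^-$ is positive, and $g(\tau)\ge a(\bP',\bL^-)\ge a(\bA,\bL^-)-\epsilon\rho$. In all cases, then,
\begin{equation}\label{eq:lower}
g(\tau)\ge\min\{\underline a(S,T),\rho\}-\epsilon\rho .
\end{equation}
Suppose $(S,T)\prec(S',T')$. The right side of \eqref{eq:upper} is then below $\rho$, and \eqref{eq:lower} for $(S',T')$ gives
\[
g(\bar\bM_{ST})\le\overline a(S,T)+\epsilon\rho<\min\{\underline a(S',T'),\rho\}-\epsilon\rho\le g(\bar\bM_{S'T'}).
\]
Hence $\bar\bM_{ST}<\bar\bM_{S'T'}$. So $\bar\bM$ agrees with the graph, and $\hat q\le\ind(\bar\bM)\le\ind(\bM)$ by \eqref{eq:index}. The probability bound is preserved by mixing.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spectral}]
Let $\tau=\bar\bM_{ST}$ and $\sigma=\sum_{i,j}w_{S,i}w_{T,j}(\bM_{ij}-\tau)_+$. If $\sigma>0$, put $\bL=\bL(\tau-\sigma)/\sigma$. Then $\sum\bL_{ij}=1$ and $\sum|\bL_{ij}|\le3$. By monotonicity of $g$,
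\[
\{\bP_{ij}-g(\tau-\sigma)\}\bL_{ij}\ge\{g(\tau)-g(\tau-\sigma)\}\,w_{S,i}w_{T,j}(\bM_{ij}-\tau)_+/\sigma ,
\]
and summing gives $\sum\bP_{ij}\bL_{ij}\ge g(\tau)$. If $\sigma=0$, then $\bL(\tau)=0$, and the same three conclusions hold for $\bL=w_Sw_T^\top$. Thus
\[
g(\tau)-b\le\sum_{i,j}(\bP_{ij}-b)\bL_{ij}\le\|\bP_{S,T}-b\one\one^\top\|\,\|\bL\|_* ,
\]
and $\|\bL\|_*\le6(d+1)/\sqrt{|S||T|}$ by \eqref{eq:reproduce}. For the other direction, keep the weights and replace $\bM$, $g(t)$, $b$ by $-\bM$, $1-g(-t)$, $1-b$.
\end{proof}

\subsection{The orderings revealed by the graph}
\begin{lemma}\label{lem:power}
Let $x_1,\dots,x_K\in\mathcal X$ and $\bB_{kl}=h(x_k^\top\Ipq x_l)$. There are $\gamma_0,\epsilon_0>0$ such that the following holds whenever $\rho=\rho_n$, $\gamma\le\gamma_0$, $\epsilon\le\epsilon_0$ and \eqref{eq:condition} is satisfied. With $\PP_n$-probability tending to one, there are $S_1,\dots,S_K\in\cS$ such that $(S_k,S_l)\prec(S_{k'},S_{l'})$ whenever $\bB_{kl}<\bB_{k'l'}$. On this event, $\hat q\ge q_*(\bB)$.
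\end{lemma}

\begin{proof}
Choose $\epsilon_0$ so that distinct members of $\{\bB_{kl}\}\cup\{1\}$ differ by more than $6\epsilon_0$. Choose neighbourhoods $O_k$ of $x_k$ in $\mathcal X$ such that $|h(x^\top\Ipq y)-\bB_{kl}|\le\epsilon_0$ on $O_k\times O_l$, and let $\gamma_0=\min_kF(O_k)/2>0$. With probability tending to one, the sets $S_k=\{i:X_i\in O_k\}$ belong to $\cS$ and \eqref{eq:density} holds for $\bP_{ij}=\rho h(X_i^\top\Ipq X_j)$. Then $\underline a(S_k,S_l)$ and $\overline a(S_k,S_l)$ are within $2\epsilon_0\rho$ of $\rho\bB_{kl}$, which gives the stated relations.

If $\bar\bM$ agrees with the graph, the $K\times K$ matrix $(\bar\bM_{S_kS_l})$ preserves the strict inequalities between the entries of $\bB$. Its index is at least $q_*(\bB)$, and at most $\ind(\bar\bM)$ by \eqref{eq:index}.
\end{proof}

The Borsuk--Ulam theorem has been used before to bound the dimension of graph representations \citep[e.g.,][]{haviv2018}. Here it bounds the index.

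\begin{lemma}\label{lem:borsuk}
If $F$ is full, there are finitely many points of $\mathcal X$ whose matrix $\bB$ in Lemma~\ref{lem:power} has $q_*(\bB)\ge q$.
\end{lemma}

\begin{proof}
Assume $q\ge1$, and let $x_0$ be as in Definition~\ref{def:truth}. On $\{v:x_0^\top\Ipq v=0\}$ the form has signature $(p-1,q)$. So there is a linear map $\iota$ from $\R^q$ into this space with $\iota(v)^\top\Ipq\iota(v')=-v^\top v'$. Let $\mathcal V=-\mathcal V$ be a finite set of unit vectors in $\R^q$ such that every unit vector makes an angle less than $\pi/4$ with one of them. For small $\delta>0$, the points $x_0+\delta\iota(v)$, $v\in\mathcal V$, lie in $\mathcal X$, and
\[
\bB_{v,v'}=h(x_0^\top\Ipq x_0-\delta^2v^\top v').
\]
Let $\bM$, indexed by $\mathcal V$, preserve the strict inequalities of $\bB$. If $v^\top v'>0$, then $\bB_{v,v'}=\bB_{-v,-v'}<\bB_{v,-v'}=\bB_{-v,v'}$, and hence
\[
(e_v-e_{-v})^\top\bM(e_{v'}-e_{-v'})<0 .
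\]
For a unit vector $u\in\R^q$, define the contrast
\[
\psi(u)=\sum_{v\in\mathcal V}(u^\top v-2^{-1/2})_+\,(e_v-e_{-v}).
\]
The map $\psi$ is continuous and odd. At least one coefficient is positive, and any two vectors with positive coefficients make an acute angle. Therefore $\psi(u)^\top\bM\psi(u)<0$ for every $u$.

Diagonalise the restriction of this quadratic form to the contrasts, and project $\psi(u)$ onto its $\ind(\bM)$ negative coordinates. The result is a continuous odd map from the unit sphere of $\R^q$ to $\R^{\ind(\bM)}$ which never vanishes. By the Borsuk--Ulam theorem, $\ind(\bM)\ge q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:consistent}]
Apply Lemma~\ref{lem:power} to the points of Lemma~\ref{lem:borsuk}, with $\gamma=\gamma_0$, $\epsilon=\epsilon_0$ and $d=\lfloor c\Delta/\log\Delta\rfloor$. For large $n$ we have $r\le\Delta$ and $r\log r\le3c\Delta/\gamma_0$, so \eqref{eq:condition} holds with $c=\gamma_0\epsilon_0^2/(3C_1)$. The event $\{\hat q\ge q\}$ has $\PP_n$-probability tending to one. By Theorem~\ref{thm:average}, its probability is at most $r/n\to0$ throughout $\cM_n(d,q-1)$.

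In the corollary, the same lemmas give $\hat q\ge q$ with probability tending to one. Theorem~\ref{thm:average} gives the reverse inequality, because $\PP_n\in\cM_n(d,q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sbm}]
If $\bB_{kl}=g(\bM_{kl})$ with $\ind(\bM)\le q'$, use the link $\rho_ng$ and the score $\bM_{Z_iZ_j}$, where $Z_i$ is the community of node $i$. This score has rank at most $K$ and, by \eqref{eq:index}, index at most $q'$. If $q'<q_*(\bB)$, repeat the preceding proof with the support points of $F$ and the event $\{\hat q\ge q_*(\bB)\}$. The last assertion follows from Theorem~\ref{thm:main}(b), proved next.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(b)}
\subsection{The construction}
Let $h_0=h(t_0)>0$, $\rho=\rho_n$ and $m=\lceil C_2\Delta/\log\Delta\rceil$, where $C_2=8h_0^{-1}e^{1+8/h_0}$. Take $n$ large enough that $m>1/h_0$. Choose $s_1,\dots,s_m\in\R^{m-1}$ with Gram matrix $m\bI-\one\one^\top$. For $x=(x^+,x^-)\in\mathcal X\subset\R^p\times\R^q$ and $k\in[m]$, put
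\[
Y(x,k)=\bigl(x^+,\ x^-\otimes s_k,\ u(x)e_k\bigr),\qquad u(x)=\{R^2-\|x^+\|^2-(m-1)\|x^-\|^2\}^{1/2}.
\]
These vectors have norm $R$ and dimension $p+q(m-1)+m=O(\Delta/\log\Delta)$. If $k\ne l$, then $Y(x,k)^\top Y(y,l)=x^\top\Ipq y$. If $k=l$, the inner product exceeds $t_1$ for all $x,y\in\mathcal X$, provided $R$ is large enough. Define the link
\[
g(t)=\rho\,\frac{m\,h\{\max(t,t_0)\}-1}{m-1}\quad(t\le t_1),\qquad g(t)=\rho\quad(t>t_1).
\]
Let $\QQ_n$ be the model with this link and positions $Y(X_i,c_i)$, where the labels $c_i$ are i.i.d.\ uniform on $[m]$ and independent of the $X_i$. With $\bP_{ij}=\rho h(X_i^\top\Ipq X_j)$, its edge probabilities are
\[
\bP_{ij}+(\rho-\bP_{ij})\kappa_{ij},\qquad\kappa_{ij}=\begin{cases}1&c_i=c_j,\\-1/(m-1)&c_i\ne c_j.\end{cases}
\]

Condition on the $X_i$. It suffices to show that the conditional laws approach each other in total variation, uniformly over $\bP\in[h_0\rho,\rho)^{n\times n}$. This is a planted partition problem. The scale $\Delta\asymp m\log m$ agrees with the contiguity bounds of \citet{banks2016}, obtained by the second moment method for fixed $m$ and bounded degree. We need vanishing total variation distance, with growing $m$ and arbitrary degree.

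\subsection{A truncated second moment}
Put $\chi=\rho/h_0$ and $N=\binom n2$, and let $U$ be the number of pairs $i<j$ with $c_i=c_j$. Let $\Omega$ be the set of labellings in which every label is used at most $s_0=(\log m)/(4\chi)$ times and $|U-N/m|\le nm^{-1/4}$.

The indicators summed in $U$ are pairwise independent, so the second condition fails with probability at most $m^{-1/2}$. For large $n$ we have $m\log m\ge C_2\Delta/2$, and so $en/(ms_0)\le e^{-8/h_0}$. Also $s_0\ge h_0(\log m)/4$. By Chernoff's bound, the first condition fails with probability at most $m\{en/(ms_0)\}^{s_0}\le1/m$. Thus $\Pr(\Omega)\to1$.

Let $\Lambda_c$ be the likelihood ratio of the graph with labelling $c$ against the graph with edge probabilities $\bP$, and put $\Lambda=\Ex_c\{1_\Omega(c)\Lambda_c\}$. Then $\Ex_{\bP}\Lambda=\Pr(\Omega)$, and twice the total variation distance is at most $\Ex_{\bP}|\Lambda-1|+\Pr(\Omega^c)$. It is enough to prove $\Ex_{\bP}\Lambda^2\le1+o(1)$. With primes referring to an independent labelling,
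\[
\Ex_{\bP}\Lambda^2=\Ex\Bigl\{1_\Omega(c)1_\Omega(c')\prod_{i<j}(1+\chi_{ij}\kappa_{ij}\kappa'_{ij})\Bigr\},\qquad\chi_{ij}=\frac{(\rho-\bP_{ij})^2}{\bP_{ij}(1-\bP_{ij})}\le\chi .
\]
On expanding the product, the coefficient of each monomial in the $\chi_{ij}$ is a square. Replacing every $\chi_{ij}$ by $\chi$ therefore gives an upper bound.

Put $x=\chi/(m-1)$ and $y=\chi/(m-1)^2$, and let $V$ be the number of pairs which share a label in both labellings. The product becomes
\begin{equation}\label{eq:product}
(1+y)^Ne^{-\eta(U+U')}(1+\theta)^V,\qquad e^\eta=\frac{1+y}{1-x},\qquad\theta=\frac{(1+\chi)(1+y)}{(1-x)^2}-1=\frac{m^2y}{(1-x)^2}.
\end{equation}
Since $x+y=my$ and $x\to0$,
\begin{equation}\label{eq:expand}
\eta=my+O(x^2),\qquad\theta/m=my+O(x^2),\qquad\theta\le2\chi\ \text{ for large }n .
\end{equation}

We claim that, uniformly over $c\in\Omega$, and with $c'$ unrestricted,
\begin{equation}\label{eq:potts}
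\Ex_{c'}(1+\theta)^V\le\exp\{\theta U/m+o(1)\}.
\end{equation}
The expectation factorises over the classes of $c$. A class of size $s\le s_0$ contributes $\sum_H\theta^{e(H)}m^{k(H)-v(H)}$. Here $H$ runs over the sets of pairs in the class, regarded as graphs without isolated vertices, having $e(H)$ edges, $v(H)$ vertices and $k(H)$ components. The weight is multiplicative over components, and a tree has weight $(\theta/m)^{e(H)}$. Separating the tree components from the rest, the sum is at most
\[
(1+\theta/m)^{\binom s2}\exp(\Sigma),\qquad\Sigma=\sum_{H\text{ connected, not a tree}}\theta^{e(H)}m^{1-v(H)} .
\]
Each graph in $\Sigma$ consists of a spanning tree and at least one further edge. By Cayley's formula, and because $s\theta\le(\log m)/2$,
\[
\Sigma\le\sum_{v=3}^s\binom svv^{v-2}\theta^{v-1}\cdot\frac{\theta v^2}2e^{\theta v^2/2}\,m^{1-v}\le m\sum_{v\ge3}\Bigl(\frac{es\theta e^{s\theta/2}}m\Bigr)^v=O(m^{-5/4}\log^3m).
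\]
There are $m$ classes, so \eqref{eq:potts} follows.

Finally, in \eqref{eq:product} use $U'\ge N/m-nm^{-1/4}$, then drop the indicator of $c'\in\Omega$ and apply \eqref{eq:potts}. By \eqref{eq:expand} and $U\le N/m+nm^{-1/4}$,
\begin{align*}
\log\Ex_{\bP}\Lambda^2&\le Ny-\eta(N/m-nm^{-1/4})+|\theta/m-\eta|(N/m+nm^{-1/4})+o(1)\\
&=O(x^2N/m+xnm^{-1/4})+o(1)\\
&=O(\Delta^2m^{-3}+\Delta m^{-5/4})+o(1).
\end{align*}
This tends to zero, because $\Delta=O(m\log m)$ and $m\to\infty$.\qed

\end{document}
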